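# The Worst-Case Rate of the Relaxation Method on Gaussian Inequalities Has Critical Exponents 4/3 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relaxation method, with a fixed relaxation parameter, on $m=(2-\delta)n$ Gaussian linear inequalities in $n$ variables whose hyperplanes pass through one point. We count the iterations needed to halve the distance to the feasible set from the worst starting point. For small $|\delta|$ exceeding a constant multiple of $(\log n/n)^{1/2}$, this number is, with high probability, of order $n/\delta^{4/3}$ when $\delta>0$ and of order $n/\delta^2$ when $\delta<0$. The exponent $4/3$ arises because the feasible cone has angular diameter of order $\delta^{1/3}$. As a consequence, a Gaussian system $Ax\le b$ with any number of rows can be solved or declared infeasible, correctly with probability $1-o(1)$, in $O(n^{7/3}\log^3 n)$ arithmetic operations.

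## Introduction

Drezner [6] found the relaxation method [1, 13] to be faster than the simplex method on random problems. In his feasible problems all the hyperplanes pass through one point. He solved each of them in at most a few hundred iterations, except that the problem with $m=200$ and $n=100$ was still unsolved after 10,000. By Wendel's theorem [15], $m=2n$ is where the feasible set of such a problem shrinks from a cone with interior to a single point.

We find the rate of the method near this threshold, with Gaussian coefficients in place of Drezner's uniform ones. The earlier bounds known to us use the margin of the system [8], which is studied for random systems in [2, 4]. They give $O(n/\delta^2)$ iterations per halving on both sides of the threshold. We show that this order is correct above the threshold ($m>2n$), even for a starting point fixed in advance. Below the threshold the correct order, for the worst starting point, is $n/\delta^{4/3}$. At the threshold the two orders become $n^2$ and $n^{5/3}$, up to logarithmic factors.

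The slowing down of gradient descent near such thresholds has been studied by simulation and scaling arguments [11]. Our cube root comes from a balance between small multipliers and small slacks, of the kind that Wyart [16] used heuristically for sphere packings. The idea of conditioning on one solution before applying a Gaussian comparison inequality appears in Celentano [5].

## The Method and the Test Problems

Let $A$ be a standard Gaussian $m\times n$ matrix, that is, one with independent $N(0,1)$ entries. Its rows are $a_1,\dots,a_m$. Consider the system $Ax\le A\hat x$. Moving $\hat x$ to the origin turns the feasible set into the cone
$$K=\{x: Ax\le 0\}.$$
We impose no bounds on the variables. Fix $-1<\alpha<1$; Drezner used $\alpha=0.8$. An iteration is as follows.

Step 1: Find $\theta=\max_i a_i\cdot x^{(k)}/|a_i|$ and an index $i$ that attains it.

Step 2: If $\theta\le0$, stop. Otherwise set $x^{(k+1)}=x^{(k)}-(1+\alpha)\theta a_i/|a_i|$.

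The *halving time* $T$ is the least number of iterations that, from every starting point, reduces the distance to $K$ by at least one half.

We write $|\cdot|$ for the Euclidean norm, $v^+$ and $v^-$ for the positive and negative parts of $v$, and $\mathbf 1$ for the vector of ones. Let
$$\delta=2-m/n,\qquad \sigma=(\log n/n)^{1/2},\qquad d=\max(|\delta|,C_0\sigma),$$
where $C_0$ is a sufficiently large absolute constant. We assume that $n$ is large and, except in Theorem 5, that $|\delta|\le 0.1$. Positive constants $c,C$ may change from line to line. They depend on $\alpha$ only where iterations are counted. "With high probability" means with probability at least $1-C/n$.

We use two results of Gordon. In both, $\Gamma$, $g$ and $\gamma$ are independent and standard Gaussian.

**(G1)** [9] Let $S$ be a closed subset of a unit sphere, let $w(S)=\mathbb E\max_{v\in S}\gamma\cdot v$, and let $\Gamma$ have $N$ rows. Then $\min_S|\Gamma v|>\sqrt{N-1}-w(S)-t$ except with probability $e^{-t^2/2}$. In particular, if $w(S)\le\sqrt{N-1}-t$, a uniformly random subspace of codimension $N$ meets $S$ with probability at most $e^{-t^2/2}$.

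**(G2)** [9, 14] For compact sets $X,Y$, a continuous function $\varphi$ and a real number $t$,
$$\mathbb P\Big(\min_{v\in X}\max_{y\in Y}\,[v^T\Gamma y+\varphi(v,y)]<t\Big)\le 2\,\mathbb P\Big(\min_{v\in X}\max_{y\in Y}\,[\,|v|\,g\cdot y+|y|\,\gamma\cdot v+\varphi(v,y)]\le t\Big).$$

With probability $1-e^{-cn}$, for all $i$, $x\in\mathbb R^n$ and $\mu\in\mathbb R^m$,
$$\tfrac12\sqrt n\le|a_i|\le2\sqrt n,\qquad \tfrac13\sqrt n\,|x|\le|Ax|\le3\sqrt n\,|x|, \tag{1}$$
$$\sqrt n\,|\mu|\le C(|A^T\mu|+\|\mu\|_1),\qquad \|Ax\|_1\ge cn|x|. \tag{2}$$
The bounds (1) are standard, and they remain valid if one Gaussian row is added. For (2), let $S$ consist of the unit vectors of $\mathbb R^m$ with $\|v\|_1\le\epsilon\sqrt n$. For every $L>0$,
$$w(S)\le L\epsilon\sqrt n+\big(m\,\mathbb E[((|\gamma_1|-L)^+)^2]\big)^{1/2}.$$
This is at most $\sqrt n/3$ for a large $L$ and a small $\epsilon$. By (G1), $|A^Tv|\ge\sqrt n/2$ on $S$, and the range of $A$ misses $S$. These two facts give (2). We assume (1) and (2) from now on.

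Define the Hoffman constants
$$H_2=\sup_{x\notin K}\frac{\sqrt n\,\operatorname{dist}(x,K)}{|(Ax)^+|},\qquad H_\infty=\sup_{x\notin K}\frac{\operatorname{dist}(x,K)}{\max_i a_i\cdot x}.$$
Note that $H_\infty\le2H_2$.

**Lemma 1:** $cnH_\infty^2\le T\le CnH_\infty^2$.

**Proof:** For every point $y$,
$$|x^{(k+1)}-y|^2=|x^{(k)}-y|^2-(1-\alpha^2)\theta^2+2(1+\alpha)\theta\,\frac{a_i\cdot y}{|a_i|}. \tag{3}$$
First let $y$ be the point of $K$ nearest to $x^{(k)}$. Since $\theta\ge\operatorname{dist}(x^{(k)},K)/(2\sqrt nH_\infty)$, the squared distance is multiplied by at most $1-c/(nH_\infty^2)$. This gives the upper bound.

Next start at a point $y\notin K$, and put $\tau=2\max_i a_i\cdot y/\sqrt n$. Maximizing (3) over $\theta$ gives
$$|x^{(k)}-y|^2\le k\tau^2(1+\alpha)/(1-\alpha). \tag{4}$$
The distance to $K$ cannot be halved before the left side reaches $\operatorname{dist}(y,K)^2/4$. This gives the lower bound. ∎

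## The Margin

The signed margin of the system is
$$\kappa=\kappa(A)=\max_{|x|=1}\min_i(-a_i\cdot x).$$
Thus $K=\{0\}$ exactly when $\kappa<0$, and then $H_\infty=1/|\kappa|$.

From now on $h\in\mathbb R^n$ is a standard Gaussian vector independent of $A$, and $\psi(t)=\mathbb E[((\gamma_1-t)^+)^2]$.

**Lemma 2:** Each of (a), (b) and (c) holds with high probability.

(a) If $\delta\ge C_0\sigma$, then $\kappa\ge\delta/24$.

(b) If $\delta\le-C_0\sigma$, then $K=\{0\}$ and $H_2\le8/|\delta|$.

(c) For a given $\eta\in[4d,1]$, there is a point $y$ with $|y|\le1$, $Ay\le\eta\mathbf 1$ and $h\cdot y\ge\sqrt{\eta n}/6$.

Moreover, $\mathbb P(|\kappa|<\epsilon)\le C\epsilon\sqrt n+e^{-cn}$ for every $\epsilon>0$.

**Proof:** Let $\eta\in[-1,1]$, and suppose that $q=n-m\psi(\eta)\ge C_0\sigma n/4$. By the minimax theorem,
$$\Phi_R=\max_{|y|\le1}\big[h\cdot y-R\,|(Ay-\eta\mathbf 1)^+|\big]=\min_{\mu\ge0,\,|\mu|\le R}\ \max_{|y|\le1}\big[h\cdot y-\mu^TAy+\eta\mathbf 1\cdot\mu\big].$$
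Apply (G2) with $v=(1,\mu)$, and write the vector $\gamma$ of (G2) as $(\gamma_0,-\gamma')$. Choosing $y=g/|g|$ shows that the comparison value is at least
$$\gamma_0+\min_{s\ge0}\Big[|g|\sqrt{1+s^2}-s\,|(\gamma'-\eta\mathbf 1)^+|\Big]=\gamma_0+\big(|g|^2-|(\gamma'-\eta\mathbf 1)^+|^2\big)^{1/2},$$
whenever the last radicand is positive. By Bernstein's inequality the radicand is at least $q-C\sigma n\ge q/2$ with high probability. Also $|\gamma_0|\le\sqrt q/10$ with high probability.

Since $\Phi_R$ decreases with $R$, we conclude that with high probability $\Phi_R\ge\sqrt q/2$ for all $R$. Letting $R\to\infty$ gives a point with $|y|\le1$, $Ay\le\eta\mathbf 1$ and $h\cdot y\ge\sqrt q/2$.

We have $\psi(0)=1/2$, and $-3\le\psi'\le-1/7$ on $[-1,1]$. In (a) take $\eta=-\delta/24$, so that $q\ge\delta n/4$. In (c) we have $q\ge n(\delta/2+\eta/4)\ge\eta n/8$. This proves (a) and (c).

For (b), apply (G2) to
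$$\min_{|x|=1}|(Ax)^+|=\min_{|x|=1}\ \max_{\mu\ge0,\,|\mu|\le1}\mu^TAx.$$
The comparison value is at least the norm of the positive part of a standard Gaussian $m$-vector, minus the norm of a standard Gaussian $n$-vector. With high probability this is at least $\sqrt{m/2}-\sqrt n-C\sigma\sqrt n>|\delta|\sqrt n/8$.

For the last statement, let $\bar a=A^T\mathbf 1/m$ and
$$A_t=A+t\,\mathbf 1\bar a^T. \tag{5}$$
The vector $\sqrt m\,\bar a$ is standard Gaussian and independent of $A-\mathbf 1\bar a^T$. Passing to $A_t$ multiplies it by $1+t$. By Pinsker's inequality, the laws of $A$ and $A_t$ differ by at most $C|t|\sqrt n$ in total variation when $|t|\le1/2$.

Since $m\,\bar a\cdot x=2\sum_i(a_i\cdot x)^+-\|Ax\|_1$, the bound (2) gives a constant $c_2>0$ such that
$$|x|=1,\quad Ax\le c_2\mathbf 1\quad\Longrightarrow\quad\bar a\cdot x\le-c_2. \tag{6}$$
We may assume $\epsilon\le c_2/4$. Put $t=2\epsilon/c_2$. By (6), $\kappa(A)\ge-\epsilon$ implies $\kappa(A_t)\ge\epsilon$. Hence $\mathbb P(\kappa\ge-\epsilon)\le\mathbb P(\kappa\ge\epsilon)+C\epsilon\sqrt n+e^{-cn}$. ∎

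The next lemma shows that a cone of small diameter is better conditioned than its margin suggests.

**Lemma 3:** Let $\kappa>0$, and let $\rho$ be the diameter of the set of unit vectors in $K$. Then $H_2\le C(1+\rho/\kappa)$.

**Proof:** Let $z_*$ be a unit vector with $Az_*\le-\kappa\mathbf 1$. Let $x\notin K$, and let $p$ be its projection on $K$. Then $x-p=A^T\mu$ with $\mu\ge0$ and $\mu^TAp=0$.

Suppose first that $p\ne0$. Since $x-p$ is orthogonal to $p$,
$$\kappa\|\mu\|_1\le-\mu^TAz_*=(x-p)\cdot(p/|p|-z_*)\le\rho\,|x-p|.$$
By (2), $\sqrt n|\mu|\le C(1+\rho/\kappa)|x-p|$. Also $|x-p|^2=\mu^TAx\le|\mu|\,|(Ax)^+|$. Therefore
$$\sqrt n\operatorname{dist}(x,K)\le C(1+\rho/\kappa)\,|(Ax)^+|. \tag{7}$$

Now suppose that $p=0$. Let $t\ge0$ be the largest number for which $x'=x+tz_*$ projects to $0$. By continuity (7) holds at $x'$. Since $(Ax')^+\le(Ax)^+$, it bounds $\sqrt n|x'|$ by $C(1+\rho/\kappa)|(Ax)^+|$. Since $-Az_*\ge0$, we also have
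$$|(Ax)^+|\ge t|Az_*|-|Ax'|\ge\sqrt n\,(t/3-3|x'|).$$
As $|x|\le t+|x'|$, the bound (7) holds at $x$ with a larger constant. ∎

## The Projection of a Random Point

To measure the diameter of $K$ we need a point of $K$ at which we know the distribution of the multipliers and the slacks. Let $p$ be the projection of $h$ on $K$, so that
$$h=p+A^T\mu,\qquad\mu\ge0,\qquad\mu^TAp=0.$$
When $p\ne0$, put $z=p/|p|$ and
$$V=\{(h\cdot u,\,Au):u\perp z\}.$$
This is a subspace of $\mathbb R^{m+1}$, whose coordinates we number $0,\dots,m$. The binomial law of the number of tight constraints in the next lemma is known [7]. We need the joint law.

**Lemma 4:** On an enlarged probability space there is a standard Gaussian vector $\xi\in\mathbb R^m$ with the following properties. Let $\ell$ be the number of its positive coordinates. Then $p\ne0$ exactly when $\ell\le n-1$, and in that case
$$\mu=\xi^+/D,\qquad -Az=\xi^-.$$
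Given $\xi$, the variables $D^2$ and $|p|^2$ are independent and chi-square, with $n-\ell+1$ and $n-\ell$ degrees of freedom.

The subspace $V$ lies in $\nu^\perp$, where $\nu=(-D,\xi^+)$. Consider any event that has probability $\epsilon$ for a uniformly random $(n-1)$-dimensional subspace of $\nu^\perp$. Given $\xi$, $D$ and $|p|$, it has probability at most $n\sqrt\epsilon$ for $V$.

**Proof:** Fix a set $I$ of $\ell\le n-1$ rows. Define $\mu_I$ and $p$ by least squares:
$$h=A_I^T\mu_I+p,\qquad A_Ip=0.$$
Put $z=p/|p|$ and $s_j=-a_j\cdot z$ for $j\notin I$. Up to null sets, the projection of $h$ is nonzero with multipliers supported exactly on $I$ if and only if $\mu_I>0$ and $s>0$. We first find the joint law without this sign condition.

Choose a uniformly random orthonormal basis of $z^\perp$. Let $B$ be the $\ell\times(n-1)$ matrix that expresses the rows of $A_I$ in this basis. Its law is invariant under rotations on the right, and $BB^T=A_IA_I^T$ is Wishart with $n$ degrees of freedom. Comparing the Wishart densities for $n$ and $n-1$ degrees of freedom shows that $B$ has density proportional to
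$$\det(BB^T)^{1/2}e^{-\|B\|_F^2/2}.$$
Given $A_I$, the components of $h$ in the row space of $A_I$ and orthogonal to it are independent Gaussians. Hence $|p|^2$ is chi-square with $n-\ell$ degrees of freedom and independent of $(B,\mu_I)$. Given $B$, the vector $\mu_I$ is $N(0,(BB^T)^{-1})$. So $(B,\mu_I)$ has density proportional to
$$\det(BB^T)\exp\big(-(\|B\|_F^2+|B^T\mu_I|^2)/2\big).$$

Substitute $B'=(\mathrm{Id}+\mu_I\mu_I^T)^{1/2}B$. The density of $(B',\mu_I)$ is proportional to
$$(1+|\mu_I|^2)^{-(n+1)/2}\cdot\det(B'B'^T)\,e^{-\|B'\|_F^2/2}.$$
Thus $\mu_I$ is independent of $B'$. It is distributed as a standard Gaussian vector divided by an independent $D$, where $D^2$ has $n-\ell+1$ degrees of freedom.

The matrix $B'$ represents the map $u\mapsto(h\cdot u,A_Iu)$ from $z^\perp$ to $(-1,\mu_I)^\perp$ in orthonormal bases. The rows outside $I$ are independent of $(A_I,h)$. So the $s_j$ and the components of those rows in $z^\perp$ are independent standard Gaussians.

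Without the factor $\det(B'B'^T)$, the map $u\mapsto(h\cdot u,Au)$ would therefore be a standard Gaussian map from $z^\perp$ into $\nu^\perp$, and its range would be uniform. For a standard Gaussian $B'$, this determinant is a product of independent chi-square variables with $n-1,\dots,n-\ell$ degrees of freedom. Hence
$$\frac{\mathbb E\det(B'B'^T)^2}{(\mathbb E\det(B'B'^T))^2}=\prod_{j=n-\ell}^{n-1}\Big(1+\frac2j\Big)\le n^2.$$
The Cauchy–Schwarz inequality gives the bound $n\sqrt\epsilon$.

Finally, the sign condition involves only $\mu_I$ and $s$, and it has probability $2^{-m}$. Imposing it and summing over $I$ gives the description by $\xi$. ∎

## The Cube Root Principle

Write $u(x)=x-(x\cdot z)z$. The reason for the cube root is as follows. A move of length $r$ away from $z$ runs into about $rn$ constraints with small slack. To make room for them, about $rn$ tight constraints must be released. The cheapest ones have $\xi_i$ of order $r$, and each opens by about $r$. The cost per constraint of the system is therefore about $r^3$.

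**Theorem 1:** There are absolute constants $c_1,C_1,\eta_0>0$, with $c_1\le C_1$ and $C_1\eta_0^{1/3}\le1/100$, for which the following holds. Let $C_0\sigma\le\delta\le\eta\le\eta_0$. With high probability $0<|p|^2\le\delta n$, and every $x$ with $|x|\le1$ and $Ax\le\eta\mathbf 1$ has these properties:

(a) $|u(x)|\le C_1\eta^{1/3}$. If $|x|=1$, then $|x-z|\le2C_1\eta^{1/3}$.

(b) If $h\cdot u(x)\ge\sqrt{\eta n}/12$, then $|u(x)|\ge c_1\eta^{1/3}$.

**Proof:** Let $I=\{i:\xi_i>0\}$ and $J=\{i:\xi_i<0\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability the empirical distribution function of $\xi$ is within $\sigma$ of the normal one. Then $n-\ell$ lies between $\delta n/4$ and $3\delta n/4$. So with high probability
$$0<|p|^2\le\delta n,\qquad D^2\le\delta n,\qquad\sum_I\xi_i\le n,\qquad|J|\le n+C\sigma n.$$
The same estimate of the distribution function gives, for all $L\ge1$ and $0<r\le1$,
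$$\sum_I\psi(L\xi_i)\le n/L+C\sigma n,\qquad\#\{i:-r/2\le\xi_i<0\}\ge rn/4-C\sigma n. \tag{8}$$
For the first bound we used that $\psi$ is decreasing and $\int_0^\infty\psi<1$. We condition on $\xi$, $D$ and $|p|$ with these properties.

Let $x$ be as in the statement, $u=u(x)$, and $v=(h\cdot u,Au)\in V$. Since $|x\cdot z|\le1$,
$$v_i\le\eta+\xi_i^-\qquad(i=1,\dots,m). \tag{9}$$
By (1), $\sqrt n|u|/3\le|v|\le3\sqrt n|u|$.

*A criterion.* Let $W$ be a closed subset of $\{w\in\nu^\perp:|w|^2=n\}$. For $L\ge1$ and a standard Gaussian $\gamma\in\mathbb R^{m+1}$, put
$$\zeta_i=\gamma_i+L\nu_i,\qquad F=\max_{w\in W}\sum_{i=0}^m(2\zeta_iw_i-w_i^2).$$
Then $2\max_W\gamma\cdot w=n+F$. Suppose that
$$\mathbb EF\le(1-3\delta)n. \tag{10}$$
The Gaussian width of $W/\sqrt n$ is then at most $(1-3\delta/2)\sqrt n\le\sqrt{m-n}-\delta\sqrt n/2$.

The codimension of $V$ in $\nu^\perp$ is $m-n+1$. By (G1), a uniform subspace of this codimension meets $W$ with probability at most $e^{-\delta^2n/8}\le n^{-4}$. By Lemma 4, $V$ meets $W$ with probability at most $1/n$.

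In both parts below we use the inequality
$$2\zeta w-w^2\le(\zeta^-)^2+2t\zeta^+\qquad\text{for }w\le t,\ t\ge0, \tag{11}$$
and the identity $\mathbb E(\zeta_i^-)^2=\psi(L\xi_i)$ for $i\in I$.

*Part (a).* Let $r=C_1\eta^{1/3}/3$, and let
$$W=\{w\in\nu^\perp:\ |w|^2=n,\ \ w_i\le(\eta+\xi_i^-)/r\ \text{ for }i\ge1\}.$$
If $|v|\ge r\sqrt n$, then (9) shows that $\sqrt n\,v/|v|\in W$. We bound $\mathbb EF$ coordinate by coordinate.

Coordinate $0$ contributes at most $\mathbb E\zeta_0^2=1+L^2D^2\le1+L^2\delta n$.

For the coordinates in $I$, use (11) with $t=\eta/r$, together with $\sum_I\mathbb E\zeta_i^+\le\sum_I(1+L\xi_i)\le3Ln$. By (8), they contribute at most $n/L+6Ln\eta/r+C\sigma n$.

A coordinate in $J$ contributes at most $\mathbb E\gamma_i^2=1$. If $\xi_i^-\le r/2$, then $w_i\le1$, since $\eta\le r/2$. Such a coordinate contributes at most $1-\psi(1)$, and $\psi(1)>1/15$.

Altogether, by (8),
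$$\frac{\mathbb EF}{n}\le1-\frac r{60}+\frac1L+\frac{6L\eta}r+L^2\delta+C\sigma.$$
Take $L=240/r$. Since $\delta\le\eta$, the terms $6L\eta/r+L^2\delta$ sum to at most $r/240$ when $C_1$ is large enough. Then $\mathbb EF/n\le1-r/120+C\sigma$. As $\sigma\le\delta\le\eta$, this gives (10) when $\eta_0$ is small enough. Hence $|v|<r\sqrt n$, and $|u|\le C_1\eta^{1/3}$.

Now let $|x|=1$. We have $|u|\le1/100$, so $|x\cdot z|\ge0.99$. If $x\cdot z$ were negative, (1) would give
$$|(Ax)^+|\ge0.99|Az|-|Au|\ge0.3\sqrt n,$$
which contradicts $Ax\le\eta\mathbf 1$. Thus $x\cdot z>0$, and $|x-z|\le2|u|$.

*Part (b).* Let $r=3c_1\eta^{1/3}$ and $s_0=\sqrt\eta/(12r)$. Let
$$W=\{w\in\nu^\perp:\ |w|^2=n,\ \ w_0\ge s_0\sqrt n,\ \ w_i\le12\sqrt\eta\,w_0/\sqrt n\ \text{ for }i\in I\}.$$
If (b) fails, then $v_0\ge\sqrt{\eta n}/12$ and $|v|\le r\sqrt n$. By (9), $\sqrt n\,v/|v|\in W$.

For $w\in W$ put $s=w_0/\sqrt n$. Note that $\zeta_0\le\gamma_0$. By (11),
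$$\sum_{i=0}^m(2\zeta_iw_i-w_i^2)\le\sum_J\gamma_i^2+\sum_I(\zeta_i^-)^2+sX-s^2n,$$
where $X=2\gamma_0\sqrt n+24\sqrt\eta\sum_I\zeta_i^+$. We have
$$sX-s^2n\le\frac{X^2}{2n}-\frac{s_0^2n}2,\qquad \mathbb EX^2\le C(n+\eta L^2n^2).$$
Therefore
$$\frac{\mathbb EF}{n}\le1+\frac1L+C\eta L^2-\frac{s_0^2}2+C\sigma.$$
Take $L=\eta^{-1/3}$. Since $s_0^2=\eta^{1/3}/(36c_1)^2$, this gives (10) when $c_1$ is small enough. ∎

## The Number of Iterations

We write $f\asymp g$ for $cg\le f\le Cg$.

**Theorem 2:** Fix $-1<\alpha<1$. There is a constant $\delta_1>0$ for which the following holds.

(a) If $C_0\sigma\le\delta\le\delta_1$, then with high probability
$$T\asymp n\,\delta^{-4/3},\qquad H_2\asymp\delta^{-2/3},$$
and the unit vectors in $K$ form a set of diameter $\rho\asymp\delta^{1/3}$.

(b) If $-\delta_1\le\delta\le-C_0\sigma$, then with high probability $K=\{0\}$ and
$$T\asymp n\,\delta^{-2},\qquad H_2\asymp|\delta|^{-1}.$$

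(c) If $|\delta|\le C_0\sigma$, then with probability $1-O(1/\log n)$ one of the following holds:

- $K\ne\{0\}$, $\ cn^{5/3}/\log n\le T\le Cn^{5/3}\log^3n$, and $H_2\le Cn^{1/3}\log^{7/6}n$;
- $K=\{0\}$ and $cn^2/\log n\le T\le Cn^2\log^2n$.

**Proof:** We apply Theorem 1 to the first $m_0=\min(m,\lfloor(2-C_0\sigma)n\rfloor)$ constraints, and let $p$, $z$ and $u(\cdot)$ refer to this subsystem. Its value of $\delta$ lies between $C_0\sigma$ and $2d$. Any solution of $Ax\le\eta\mathbf 1$ also solves the corresponding subsystem.

Choose constants $M\ge288$ and $\beta$ with
$$c_1M^{1/3}\ge1+2^{1/3}C_1,\qquad\beta=(c_1/(2C_1))^{3/2}.$$
Take $\delta_1$ so small that $Md/\beta\le\eta_0$. We use Theorem 1 for the four values $\eta=2d$, $Md$, $Md/\beta$ and $\eta_0$.

*Upper bounds.* Theorem 1(a) with $\eta=2d$ gives $\rho\le Cd^{1/3}$. So Lemma 3 gives
$$H_2\le C(1+d^{1/3}/\kappa)\qquad\text{if }\kappa>0.$$
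In case (a) we insert $\kappa\ge\delta/24$ from Lemma 2(a). In case (b) we use Lemma 2(b). In case (c), Lemma 2 gives $|\kappa|\ge1/(\sqrt n\log n)$ with probability $1-O(1/\log n)$. We insert this above if $\kappa>0$, and use $H_\infty=1/|\kappa|$ if $\kappa<0$. Lemma 1 then gives all the upper bounds on $T$.

*Lower bounds.* Lemma 2(c) provides a point $y$ with
$$|y|\le1,\qquad Ay\le Md\,\mathbf 1,\qquad h\cdot y\ge\sqrt{Mdn}/6. \tag{12}$$
Since $h\cdot z=|p|\le\sqrt{2dn}$ and $M\ge288$, we have $h\cdot u(y)\ge\sqrt{Mdn}/12$. By Theorem 1(b),
$$|u(y)|\ge c_1(Md)^{1/3}. \tag{13}$$
The point $y'$ of $K$ nearest to $y$ has norm at most $1$, so $|u(y')|\le C_1(2d)^{1/3}$. Hence
$$\operatorname{dist}(y,K)\ge|u(y)|-|u(y')|\ge d^{1/3},$$
and $H_\infty\ge d^{-2/3}/M$.

We also have $|y|>\beta$. Otherwise Theorem 1(a), applied to $y/\beta$, would give $|u(y)|\le C_1\beta^{2/3}(Md)^{1/3}$, contrary to (13). So if $K=\{0\}$, then $H_\infty\ge\beta/(Md)$.

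Lemma 1 and the inequality $H_\infty\le2H_2$ give all the lower bounds on $T$ and $H_2$. Finally, in case (a), Lemma 3 gives $c\delta^{-2/3}\le C(1+24\rho/\delta)$. Thus $\rho\ge c\delta^{1/3}$ when $\delta_1$ is small. ∎

Above the threshold the slow rate also occurs from any starting point chosen independently of $A$, such as the center of the box used in [6].

**Theorem 3:** Fix $-1<\alpha<1$ and $x^{(0)}\ne0$. Let $-\delta_1\le\delta\le-C_0\sigma$, where $\delta_1$ is small enough in terms of $\alpha$. With high probability, for every $k$,
$$c\,|\delta|^{1/2}\Big(1-\frac{C\delta^2}n\Big)^k\le\frac{|x^{(k)}|}{|x^{(0)}|}\le\Big(1-\frac{c\delta^2}n\Big)^k.$$

**Proof:** The upper bound follows from Lemma 2(b) and the proof of Lemma 1. For the lower bound, rotation invariance and scaling allow us to take $x^{(0)}=h$. We may assume $|h|\le2\sqrt n$.

Let $e=y/|y|$, with $y$ from (12). Then $h\cdot e\ge\sqrt d\,|h|$, and $a_i\cdot e/|a_i|\le\tau$ for all $i$, where $\tau=2Md/(\beta\sqrt n)$.

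Call $x$ *aligned* if $x\cdot e\ge3|x|/4$. By Theorem 1(a), every unit vector $x$ with $Ax\le\eta_0\mathbf 1$ is within $1/50$ of $z$, and this includes $e$. So every such vector is aligned. At an iterate $x$ that is not aligned we therefore have $\theta\ge\eta_0|x|/(2\sqrt n)$.

Put $\Phi_s(x)=x\cdot e-s|x|$. An iteration from $x$ lowers $x\cdot e$ by at most $2\theta\tau$, and it lowers $|x|^2$ by $(1-\alpha^2)\theta^2$. So the change in $\Phi_s$ is at least
$$-2\theta\tau+\frac{s(1-\alpha^2)\theta^2}{2|x|}\ \ge\ -\frac{2\tau^2|x|}{s(1-\alpha^2)}. \tag{14}$$
If $x$ is not aligned, the left side of (14) is nonnegative whenever
$$s\ge s_1=\frac{8\tau\sqrt n}{(1-\alpha^2)\eta_0}.$$
Since $s_1\le Cd$, we may assume $s_1\le\sqrt d/2\le1/2$.

Up to and including the first aligned iterate, $\Phi_{s_1}$ does not decrease. Hence $|x^{(k)}|\ge\sqrt d\,|h|/2$ during this period.

From the first aligned iterate on, we follow $\Phi_{1/2}$. At an aligned point $\Phi_{1/2}\ge|x|/4$, so by (14) an iteration multiplies it by at least $1-Cd^2/n$. At other points it does not decrease. Since $|x|\ge\Phi_{1/2}(x)$, the theorem follows. ∎

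## Compound Constraints

A compound of $j$ constraints is an inequality $\mu^TAx\le0$ in which $\mu\ge0$ has at most $j$ nonzero entries. Drezner used $j=2$ and observed little gain in running time.

**Theorem 4:** Let $1\le j\le cn$ and fix $-1<\alpha<1$. Suppose that every iteration applies Step 2 to a violated compound of at most $j$ constraints, chosen by any rule. With high probability the halving time is at least $cn\delta^{-4/3}/j$ in case (a) of Theorem 2, and at least $cn\delta^{-2}/j$ in case (b).

**Proof:** We have $\|\mu\|_1\le\sqrt j\,|\mu|$. For $j\le cn$, the bound (2) therefore gives $|A^T\mu|\ge c\sqrt{n/j}\,\|\mu\|_1$. So the point $y$ of (12) violates a normalized compound constraint by at most $\tau=Cd\sqrt{j/n}$. Start at $y$ and apply (4), with the bounds on $\operatorname{dist}(y,K)$ found in the proof of Theorem 2. ∎

The pair chosen in [6] is violated at least as much as the most violated single constraint, so the upper bounds of Theorem 2 also apply to it. That rule thus changes the halving time by at most a constant factor.

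## Comparison of Operation Counts

An iteration costs $O(n)$ operations once $AA^T$ has been computed [6]. This set-up can be avoided by choosing the constraint uniformly at random and skipping it if it is satisfied [12]. By (3), the expected squared distance to $K$ is then multiplied by at most $1-c/(nH_2^2)$ per iteration. By Theorem 2, the distance is reduced by any fixed power of $n$ at the following cost.

| Case of Theorem 2 | Operations |
|---|---|
| (a) | $O(n^2\delta^{-4/3}\log n)$ |
| (b) | $O(n^2\delta^{-2}\log n)$ |
| (c), with $K\ne\{0\}$ | $O(n^{8/3}\log^4n)$ |

Now consider a simplex method for $Ax\le A\hat x$ that starts with all the variables at zero, where $\hat x$ is fixed and has no zero coordinate. After $k<n$ pivots, $x-\hat x$ is a nonzero vector in the span of $\hat x$ and $k$ coordinate vectors. By Wendel's theorem, $K$ contains a nonzero vector of a given $(k+1)$-dimensional subspace with probability $\mathbb P(\mathrm{Bin}(m-1,\frac12)\le k)$.

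For $k=\lfloor n/10\rfloor$, a union bound over the $\binom nk$ subspaces is exponentially small. So any pivot rule needs more than $n/10$ pivots to reach a feasible point, and a dense tableau implementation uses at least $cn^3$ operations. The relaxation method reaches polynomial accuracy in $o(n^3)$ operations in the first and third rows of the table, and in the second when $|\delta|/\sigma\to\infty$.

Acceleration gives a further gain, and the shift (5) makes the solution exact. An estimate of $H_2$ by the margin alone would give the exponent $5/2$ in place of $7/3$ below.

**Theorem 5:** Let $A$ and $b$ be independent and standard Gaussian, with $n$ variables and any number of rows. There is a randomized algorithm that uses $O(n^{7/3}\log^3n)$ arithmetic operations and Gaussian samples and, with probability $1-O(1/\log n)$, either finds a solution of $Ax\le b$ or correctly reports that there is none.

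**Proof:** We first treat the problem of finding $x$ with $Ax<0$. Take $\delta_1$ from Theorem 2 with $\alpha=0$. If $m>(2+\delta_1)n$, report that there is no solution. If $m<(2-\delta_1)n$, append Gaussian rows until $m=\lceil(2-\delta_1)n\rceil$. By Wendel's theorem these steps cause an error with exponentially small probability.

Let $A'=A_{-1/n}$, as in (5), and let $K'$ be its cone. The law of $A'$ is within $O(n^{-1/2})$ of the Gaussian law, so our results apply to it. Also $|\kappa(A')-\kappa(A)|\le3/n$. Except with probability $O(1/\log n)$, the condition $K\ne\{0\}$ implies all of the following:

- $K'\ne\{0\}$, by the last part of Lemma 2.
- $H_2(A')\le H$, where $H=Cn^{1/3}\log^{7/6}n$, by Theorem 2.
- The projection $p'$ of $h$ on $K'$ has $|p'|\ge1/n$.

For the last item, Wendel's theorem and Lemma 4 show that $\mathbb P(K\ne\{0\})-\mathbb P(p\ne0)=O(n^{-1/2})$. When $p\ne0$, the variable $|p|^2$ is chi-square.

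Minimize $f(x)=|(A'x)^+|^2/(2n)$, starting from $h$, by the accelerated gradient method. The gradient is $9$-Lipschitz. By [3, Theorem 4.4 and Lemma 4.1], $N$ steps from $x_0$ give
$$f(x_N)\le18\operatorname{dist}(x_0,K')^2/N^2,\qquad|x_N-y|\le|x_0-y|\ \text{ for all }y\in K'.$$
The second inequality holds because $x_N$ is a convex combination of the auxiliary points bounded in that lemma. Since $f\ge\operatorname{dist}(\cdot,K')^2/(2H^2)$, a run of $\lceil12H\rceil$ steps halves the distance to $K'$.

After $O(\log n)$ such runs we have a point $x$ within $n^{-5}$ of some $x'\in K'$. Taking $y=Rp'$ with $R\to\infty$ shows that $x\cdot p'\ge h\cdot p'=|p'|^2$. Hence $|x'|\ge1/(2n)$. By (6) applied to $A'$,
$$Ax'\le n^{-1}(\bar a\cdot x')\mathbf 1\le-cn^{-2}\mathbf 1.$$
Thus $Ax<0$. If the final point fails this test, the algorithm reports that there is no solution. Each step costs $O(n^2)$ operations, which gives the stated total.

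For $Ax\le b$, use the rows $(a_i,-b_i)$ and one more row $(0,\dots,0,-\chi)$, where $\chi$ is the length of an independent standard Gaussian $(n+1)$-vector. After a uniformly random rotation this matrix is standard Gaussian. The algorithm commutes with rotations in distribution, so the rotation need not be performed. A strict solution $(x,t)$ gives the solution $x/t$ of $Ax\le b$. If the cone is $\{0\}$, then $Ax\le b$ has no solution. ∎

## Further Questions

Below the threshold, our lower bound concerns the worst starting point. We have not proved that a starting point chosen independently of $A$ also needs $n/\delta^{4/3}$ iterations.

Lemma 4 uses rotation invariance, so the proofs do not cover the uniform coefficients of [6].

The lower bound from (4) contains the factor $1-\alpha$. It leaves room for a better exponent when $\alpha$ tends to $1$ as $\delta$ tends to $0$. In that regime the constants of Hoffman [10] need not determine the rate.
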